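# Long-run behavior out of equilibrium in misspecified Markov decision processes with unbounded states

Claude

*Autonomous unpublished manuscript*

## Abstract

Esponda and Pouzo (2021) show that, in finite Markov decision processes, the steady states of a Bayesian agent with an identified model are Berk-Nash equilibria. We show that this result does not extend to unbounded states. In a controlled Gaussian autoregression, frequencies, beliefs and intended behavior all converge almost surely, but the limit is not an equilibrium. We then study Esponda and Pouzo's stochastic growth example. Contrary to their claim, it may have no equilibrium with positive investment. For a class of regular priors, and outside a knife-edge set of parameters, an optimizing Bayesian agent almost surely either converges to such an equilibrium or drives her wealth to zero at a power-law rate. We compute the exponent and give a necessary and sufficient condition for this collapse to have positive probability.

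## 1 Introduction

An agent whose model is wrong tends to settle on the parameter that best fits her data (Berk, 1966). When her actions generate the data, this observation leads to Berk-Nash equilibrium (Esponda and Pouzo, 2016). Esponda and Pouzo (2021), henceforth EP, extend the concept to Markov decision processes and give it a learning foundation. They prove that if the model is identified and the frequency of state-action pairs converges, then the limit is an equilibrium.

EP's proofs require finitely many states and actions, whereas two of their three applications have a continuum of both. They leave the extension open. Anderson, Duanmu, Ghosh and Khan (2024) give conditions for existence with infinite spaces, but their learning foundation requires compact spaces and a strong notion of convergence. This paper examines the unbounded Gaussian environments that are common in applications.

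Our first result is that the foundation fails there. Suppose that the state follows

$$s_{t+1}=\rho\,x_t s_t+\xi_t,\qquad x_t\in\{0,1\},\tag{1}$$

where $\xi_t$ is standard normal. The agent fits an autoregression that ignores her action $x_t$. Acting has a fixed cost, and she finds it worthwhile only if she believes that persistence is below a break-even value $\theta^\circ\in(0,1)$.

If $0\le\rho<1$, steady states are equilibria. If $1\le\rho<1/\theta^\circ$, the agent almost surely acts with frequency zero, so that in the limit the state is white noise. Nevertheless, her belief about persistence converges to $\theta^\circ$. The steady state is not an equilibrium, although the model is identified, transitions have full support, and intended behavior converges.

Our second result concerns EP's stochastic growth model, in which the agent overlooks the correlation between preference and productivity shocks. EP argue that an equilibrium with positive investment always exists. We show that there is none on an open set of parameters.

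We then characterize the long-run behavior of the forward-looking Bayesian agent, taking her incentive to experiment into account. We assume decreasing returns, a normal prior on log productivity, and an independent prior on the elasticity of output with a positive continuous density on $[0,1]$. Outside a knife-edge case, she either converges to an equilibrium with positive investment or her saving rate falls like $t^{-\kappa}$, for an explicit $\kappa\in(0,1]$. One inequality on the primitives determines whether the second outcome has positive probability. It has probability one when there is no equilibrium with positive investment.

The two results have a common cause. The agent's behavior produces variation in the regressor that no stationary distribution records. This variation comes from rare excursions in the first model and from a slow trend in the second. It holds her belief at the boundary of the region in which her optimal behavior has a nondegenerate stationary distribution.

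Convergence and its failure have been studied mainly in problems where the belief is the only state variable (Nyarko, 1991; Fudenberg, Romanyuk and Strack, 2017; Esponda, Pouzo and Yamamoto, 2021; Fudenberg, Lanzani and Strack, 2021; Heidhues, Kőszegi and Strack, 2021). EP give a finite example of a steady state that is not an equilibrium. It relies on unvisited states and a failure of identification, neither of which occurs in (1).

Anderson et al. (2024) connect nonexistence of equilibrium to unit roots. Our example differs in that a steady state exists and is reached with probability one. They and Ghosh (2025) study equilibria of variants of the growth example, and Koulovatianos, Mirman and Santugini (2009) study correctly specified learning in a growth model.

Several of our ideas have precedents. That adaptive controllers can drift toward instability and generate informative bursts is known in engineering and physics (Anderson, 1985; Tsakalis, 1997; Patzelt and Pawelzik, 2011). We use the differential-equation approach of Ljung (1977), although our equation becomes singular at the limit of interest. Kaji, Kandori and Yamamoto (2026) bound the effect of experimentation near concentrated beliefs in a correctly specified regression with compact actions. Our Claim B has a similar purpose, but it must remain accurate as the perceived return to investment vanishes.

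Section 2 recalls the framework. Sections 3 and 4 present the two models, and Section 5 discusses the scope of the results. The main proofs are in the Appendix.

## 2 Subjective Markov decision processes

### 2.1 Equilibrium

We follow EP's definitions, allowing the state space $\mathbb S$ and the action space $\mathbb X$ to be Borel subsets of Euclidean spaces. Numbered references to EP follow the 2020 working-paper version.

A Markov decision process, MDP($Q$), has a transition function $Q(\cdot\mid s,x)$, a payoff $\pi(s,x,s')$ and a discount factor $\delta\in[0,1)$. A subjective Markov decision process (SMDP) adds the family $\{Q_\theta:\theta\in\Theta\}$ of transition functions that the agent entertains. For $m\in\Delta(\mathbb S\times\mathbb X)$, let

$$K_Q(m,\theta)=\int \mathrm{KL}\big(Q(\cdot\mid s,x)\,\|\,Q_\theta(\cdot\mid s,x)\big)\,dm,\qquad \Theta_Q(m)=\arg\min_\theta K_Q(m,\theta).$$

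The SMDP is *identified given $m$* if all elements of $\Theta_Q(m)$ have the same transition function.

**Definition 1.** A distribution $m$ is a **Berk-Nash equilibrium** if, for some $\mu\in\Delta(\Theta)$:

(i) (*optimality*) for every $(s,x)$ in the support of $m$, $x$ is optimal at $s$ in MDP($\int Q_\theta\,\mu(d\theta)$);

(ii) (*belief restriction*) $\mu(\Theta_Q(m))=1$;

(iii) (*stationarity*) the marginal of $m$ on $\mathbb S$ equals $\int Q(\cdot\mid s,x)\,dm$.

### 2.2 Bayesian learning

The agent starts from a given state with a full-support prior $\mu_0$, and $\mu_t$ denotes her posterior. A policy may be randomized and history dependent. It is *optimal* if, after every history, its continuation maximizes her subjective expected discounted payoff.

Let $m_t$ be the empirical distribution of state-action pairs up to date $t$. Let $\sigma_t(s)$ be the action, possibly mixed, that she intends to take at date $t$ in state $s$, given $\mu_t$. Distributions converge in the weak sense. Probabilities refer to the true process unless we say otherwise.

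For finite regular SMDPs, EP prove the following about paths on which $m_t\to m$:

- Beliefs concentrate on $\Theta_Q(m)$ (their Lemma 2).
- If the SMDP is identified given $m$, then $m$ is an equilibrium (their Theorem 2).
- A weaker form of identification suffices if $\sigma_t$ converges and all states are visited (their Theorem 3).

## 3 A steady state that is not an equilibrium

**MDP.** The state $s\in\mathbb R$ is the mispricing of an asset. A trader either stays out ($x=0$) or takes the position $-s$ ($x=1$). Trading has a carrying cost $(1-\theta^\circ)s^2$ and a fixed cost $k>0$, where $\theta^\circ\in(0,1)$. Her payoff is therefore

$$\pi(s,x,s')=x\,(\theta^\circ s^2-ss'-k).$$

The state follows (1), with $\rho\ge0$ and i.i.d. $\xi_t\sim N(0,1)$. Mispricing is transitory when she stays out, and it can persist when she trades.

**SMDP.** The trader believes that she has no effect on prices:

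$$Q_\theta(\cdot\mid s,x)=N(\theta s,1),\qquad \theta\in\Theta=[-1,1].$$

*Optimality.* In her view, her action affects neither states nor information. So for every $\delta$ she trades if

$$(\theta^\circ-\bar\theta_t)\,s_t^2>k,\tag{2}$$

where $\bar\theta_t$ is her posterior mean. She stays out if the reverse strict inequality holds.

*Beliefs.* Let $m^\circ$ be the distribution under which $s\sim N(0,1)$ and $x=0$. Then $K_Q(m^\circ,\theta)=\theta^2/2$, so $\Theta_Q(m^\circ)=\{0\}$ and the SMDP is identified given $m^\circ$. Under the belief $\theta=0$, trading is uniquely optimal whenever $s^2>k/\theta^\circ$. Thus $m^\circ$ is not an equilibrium. For small $k$, it violates optimality with probability close to one.

**Theorem 1.** *Fix a full-support prior and an optimal policy.*

*(i) If $0\le\rho<1$, then, almost surely, if $(m_t)_t$ converges its limit is a Berk-Nash equilibrium.*

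*(ii) If $1\le\rho<1/\theta^\circ$, then, almost surely,*

- *$m_t\to m^\circ$;*
- *for every $s$, $\sigma_t(s)=0$ for all large $t$;*
- *$\mu_t$ converges to the point mass at $\theta^\circ$, which lies outside $\Theta_Q(m^\circ)$.*

*Moreover, the SMDP has no Berk-Nash equilibrium.*

*Proof.* See Appendix A.1.

Part (ii) shows that EP's Lemma 2, the identified case of their Theorem 2, and their Theorem 3 all fail on the real line.

The idea is as follows. If the belief stayed a fixed distance below $\theta^\circ$, the agent would trade at all large states. These states would then persist, and their weight in the likelihood would push the belief up. Trading cannot push the belief much beyond $\theta^\circ$, because she stops there. As the belief approaches $\theta^\circ$, the threshold in (2) diverges and trades become rare. In the limit, trading dates have frequency zero but account for a fraction $\theta^\circ/\rho$ of $\sum_t s_t^2$. The long-run belief is therefore determined by a payoff parameter.

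## 4 Stochastic growth with correlated shocks

### 4.1 Equilibrium

**MDP.** The model is that of EP's Section 4.2. The agent observes wealth $y_t>0$ and an i.i.d. preference shock $z_t\in\{L,H\}$, where $0<L<H$ and $\Pr(z_t=H)=q\in(0,1)$. She invests $x_t=a_ty_t$ and obtains $z_t\ln(y_t-x_t)$. Wealth evolves according to

$$\ln y_{t+1}=\alpha^*+\beta^*\ln x_t+\gamma^*z_t+\xi_t,$$

where the $\xi_t$ are i.i.d. $N(0,1)$ and independent of the preference shocks. We assume $\gamma^*>0$ and $\beta^*,\delta\in(0,1)$.

**SMDP.** The agent believes that $\ln y_{t+1}$ equals $\alpha+\beta\ln x_t$ plus a standard normal error independent of the preference shocks. We take $(\alpha,\beta)\in\mathbb R\times[0,1]$, which keeps her Bayesian problem well posed. EP allow any slope, but this does not add equilibria with positive investment.

*Optimality.* Let $\bar z=E z_t$. An agent who is sure that $\beta=b$ saves the fraction

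$$A_z(b)=\frac{c(b)}{z+c(b)},\qquad c(b)=\frac{\delta b\,\bar z}{1-\delta b}.$$

For $b>0$, this strategy has a unique stationary distribution with positive wealth, which we denote by $m^b$.

*Beliefs.* Let

$$v=q(1-q),\qquad g=\gamma^*(H-L),\qquad D(b)=\ln\frac{H+c(b)}{L+c(b)}.$$

For $b>0$ we have $D(b)=\ln(A_L(b)/A_H(b))$. Under $m^b$, the covariance between $\ln x$ and $\gamma^*z$ is $-B(b)$ and the variance of $\ln x$ is $V(b)$, where

$$B(b)=vgD(b),\qquad V(b)=vD(b)^2+\frac{1+v\,(g-\beta^*D(b))^2}{1-\beta^{*2}}.\tag{3}$$

The population regression slope is therefore $\hat\beta(b)=\beta^*-B(b)/V(b)$. Define, for $b\in[0,1]$,

$$\Psi(b)=V(b)\,\big(b-\hat\beta(b)\big)=B(b)-(\beta^*-b)V(b).$$

Expanding (3) gives

$$\Psi(b)=bV(b)+\frac{v\,(g-\beta^*D(b))(D(b)-\beta^*g)-\beta^*}{1-\beta^{*2}}.\tag{4}$$

**Proposition 1.** *The Berk-Nash equilibria with positive investment are the distributions $m^b$ with $b\in(0,\beta^*)$ and $\Psi(b)=0$. There is at least one if $\Psi(0)<0$. There is none if*

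$$v\,(g-\beta^*D)(D-\beta^*g)>\beta^*\tag{5}$$

*holds at both $D=D(0)$ and $D=D(\beta^*)$.*

*Proof.* The divergence $K_Q$ is half the mean squared difference between the true and perceived conditional means of $\ln y'$. Under a stationary distribution with positive investment, wealth has full support on $(0,\infty)$. Since $x\le y$, the regressor $\ln x$ is not constant, and the minimizer of $K_Q$ is unique.

Its slope $b$ must be positive for investment to be optimal, so the distribution is $m^b$. The belief restriction then reads $b=\hat\beta(b)$, that is, $\Psi(b)=0$. Conversely, every such $m^b$ is an equilibrium.

Since $\Psi>0$ on $[\beta^*,1]$, the first two statements follow. For the third, the left side of (5) is concave in $D$, and $D(\cdot)$ is monotone. So (4) is positive on $[0,\beta^*]$. ∎

**Example.** Let $(\beta^*,\gamma^*,L,H,q)=(1/5,\,1/3,\,1,\,5,\,1/2)$. For every $\delta$, both $D(0)$ and $D(\beta^*)$ lie in $[\ln(23/7),\ln5]$. On this interval the left side of (5) exceeds $1/4$. Hence there is no equilibrium with positive investment, at these parameters or at nearby ones.

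EP's existence argument treats the regression slope as continuous at $b=0$ with value $\beta^*$. However, although both saving rates vanish as $b\downarrow0$, their ratio tends to $H/L$. The bias depends on this ratio, so it does not vanish. The limiting slope $\hat\beta(0)$ is negative exactly when $\Psi(0)>0$, that is, when (5) holds at $D=\ln(H/L)$.

### 4.2 Bayesian learning

**Assumption 1.** Under the prior, $\alpha$ and $\beta$ are independent, $\alpha\sim N(\alpha_0,1/n_0)$ with $n_0\in(0,\infty)$, and $\beta$ has a continuous, strictly positive density $p$ on $[0,1]$.

When $\Psi(0)>0$, define

$$\kappa=\min\Big\{1,\ (1-\beta^*)\sqrt{\Psi(0)/\beta^*}\Big\}.\tag{6}$$

**Theorem 2.** *Suppose that Assumption 1 holds and $\Psi(0)\ne0$. An optimal policy exists. Under every optimal policy, almost surely one of the following occurs.*

*(E) For some $b\in(0,\beta^*)$ with $\Psi(b)=0$, the frequencies $m_t$ converge to the equilibrium $m^b$, and $\mu_t$ converges to its equilibrium belief.*

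*(C) $\Psi(0)>0$, the belief about $\beta$ converges to the point mass at zero, and*

$$a_t=t^{-\kappa+o(1)},\qquad y_t=t^{-\kappa\beta^*/(1-\beta^*)+o(1)}.$$

*Outcome (C) has positive probability if and only if $\Psi(0)>0$. It has probability one if there is no equilibrium with positive investment. Outcome (E) has positive probability if $\Psi(b)<0$ for some $b$.*

*Proof.* See Appendix A.2.

In the Example, $\kappa\approx0.68$, so wealth and consumption fall almost surely at roughly the rate $t^{-0.17}$. The exponent does not depend on the discount factor or on which prior satisfying Assumption 1 the agent holds.

To see where (6) comes from, suppose that log investment has the trend $-d\ln t$. The trend adds $d^2$ to the sample variance of the regressor, because the logarithm of a uniform variable has variance one. The estimated slope then tends to

$$\beta^*-\frac{B(0)}{V(0)+d^2}.$$

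If the decline is too fast, this estimate is positive and investment recovers. If it is too slow, the estimate is negative and the decline accelerates. The estimate is zero when $d^2=\Psi(0)/\beta^*$, and the saving rate then has exponent $(1-\beta^*)d$. The exponent is capped at one because the posterior mean of $\beta$ cannot fall faster than $1/t$.

EP set zero investment aside because it is not robust to experimentation (their footnote 7). Theorem 2 shows that an agent who invests in every period, and who experiments optimally, can approach it with probability one.

## 5 Discussion

*Existence does not restore the foundation.* In Theorem 1(ii), let $s_0\neq0$ and add a third action. It has payoff $-M(\theta's^2+ss')$ and true transition $s'=-\rho's+\xi$, where $0<\theta'<\rho'<1$ and $M(\rho'-\theta')>2$. The agent's model is unchanged. Always taking this action is an equilibrium, supported by the belief $\theta=-\rho'$.

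The new action is not used while $\bar\theta_t>-\theta'$. In the two-action model, $\inf_t\bar\theta_t>-1$ almost surely. So for $\theta'$ near one, the agent still converges to the non-equilibrium $m^\circ$ with probability near one.

*Guidance for applications.* The proof of Theorem 1(i) uses stability under every policy to obtain convergence of second moments. Part (ii) shows that stability under the limiting strategy is not enough. When the best-fit map has no fixed point, the modeler should examine beliefs at which optimal behavior ceases to be stationary.

*Cases not covered.* Theorem 1 does not treat $\rho\ge1/\theta^\circ$. Theorem 2 does not treat $\Psi(0)=0$, and it does not compute the probabilities of (E) and (C) when both are positive. Its proof uses the prior's unbounded support for $\alpha$ and its positive density at $\beta=0$.

## A Appendix

Throughout, $C$ is a positive constant that may change from line to line, and $A\asymp B$ means that $A/B$ lies between positive constants. Asymptotic statements about the true process hold almost surely, and their constants may depend on the path.

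### A.1 Proof of Theorem 1

Let

$$I_t=\sum_{\tau<t}s_\tau^2,\qquad J_t=\sum_{\tau<t}x_\tau s_\tau^2,\qquad N_t=\sum_{\tau<t}s_\tau s_{\tau+1}.$$

We use the martingale strong law (e.g., Lai and Wei, 1982, Lemma 2): if $v_\tau$ is determined before $\xi_\tau$ is drawn, then $\sum_{\tau<t}v_\tau\xi_\tau=o(\sum_{\tau<t}v_\tau^2)+O(1)$. Applied to (1), it gives

$$I_{t+1}=(1+o(1))(\rho^2J_t+t),\qquad \frac{N_t}{I_t}=\frac{\rho J_t}{I_t}+o(1).\tag{7}$$

The posterior is proportional to $\exp\{-I_t(\theta-N_t/I_t)^2/2\}\,\mu_0(d\theta)$. Let $\hat\theta_t$ be the projection of $N_t/I_t$ on $[-1,1]$. Comparing likelihoods gives

$$\mu_t(|\theta-\hat\theta_t|\ge\epsilon)\le \frac{e^{-3\epsilon^2I_t/8}}{\mu_0(|\theta-\hat\theta_t|\le\epsilon/2)}.$$

By compactness and full support, the denominator is bounded away from zero. So the posterior concentrates at $\hat\theta_t$, and $\bar\theta_t-\hat\theta_t\to0$.

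**Part (i).** Since $|s_{t+1}|\le\rho|s_t|+|\xi_t|$, Minkowski's inequality shows that $t^{-1}\sum_{\tau<t}s_\tau^4$ is bounded. If $m_t\to m$, second moments therefore converge. By (7), $E_m[s^2]\ge1$ and

$$\bar\theta_t\to\theta_m:=\rho\,E_m[xs^2]/E_m[s^2].$$

This is the unique minimizer of $K_Q(m,\theta)=E_m[(\rho x-\theta)^2s^2]/2$.

Every point of the support of $m$ is a limit point of $(s_t,x_t)_t$, so it is optimal under $\theta_m$ by (2). Finally, for bounded continuous $\varphi$, the time average of $\varphi(s_{t+1})-\int\varphi\,dQ(\cdot\mid s_t,x_t)$ tends to zero. Applying this to a countable determining class of functions gives stationarity.

**Part (ii).** The function $\phi(j)=\rho j/(\rho^2j+1)$ increases from $0$ to $1/\rho>\theta^\circ$. Define $j^\circ$ by $\phi(j^\circ)=\theta^\circ$.

For an integer $R$, let

$$F(s)=(|s|-R)^+,\qquad \Delta(s,x)=E\,F(\rho xs+\xi)-F(s).$$

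The function $\Delta$ is continuous. Since $\rho\ge1$, strict Jensen's inequality gives

$$\Delta(s,x)>0\quad\text{if }x=1\text{ or }|s|\le R.\tag{8}$$

*Step 1: $J_t=O(t)$ and $I_t=O(t)$.* At a trading date, $\bar\theta_t<\theta^\circ$. By (7) and $J_{t-1}\le J_t$, this implies $\phi(J_t/t)\le\theta^\circ+o(1)$. Hence

$$J_t\le(j^\circ+o(1))\,t\quad\text{along trading dates.}\tag{9}$$

At these dates $J_{t+1}\le J_t+I_{t+1}=O(t)$, and $J$ increases at no other date. This proves both bounds. In particular, the fraction of dates $\tau<t$ with $|s_\tau|>M$ is at most $C/M^2$.

*Step 2: $\liminf J_t/t\ge j^\circ$.* Suppose not. Since $J$ is nondecreasing, there are $\epsilon>0$ and $t_n\to\infty$ such that $J_\tau/\tau\le j^\circ-\epsilon$ throughout $W_n=[(1-\epsilon)t_n,t_n]$.

Choose $\epsilon'>0$ with $\phi(j^\circ-\epsilon)+\rho\epsilon'<\theta^\circ$. Call $\tau\in W_n$ exceptional if $J_\tau-J_{\tau-1}>\epsilon'\tau$. By Step 1, the number of exceptional dates in $W_n$ is bounded in $n$. At all other dates in $W_n$,

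$$\frac{\rho J_\tau}{\rho^2J_{\tau-1}+\tau}\le\phi(j^\circ-\epsilon)+\rho\epsilon'.$$

By (7) and (2), there is an integer $R$ such that, for large $n$, the agent trades at these dates whenever $|s_\tau|>R$.

So (8) applies at every nonexceptional date. For large $M$, at least half the dates in $W_n$ have $|s_\tau|\le M$, and at the nonexceptional ones $\Delta$ is bounded away from zero. At exceptional dates, $\Delta\ge-|s_\tau|\ge-C\sqrt{t_n}$. Therefore

$$\sum_{\tau\in W_n}\Delta(s_\tau,x_\tau)\ge t_n/C.$$

On the other hand, $\sum_{\tau<t}\Delta(s_\tau,x_\tau)$ differs from $F(s_t)-F(s_0)=O(\sqrt t)$ by a martingale whose increments have conditional variance at most one. So this sum is $o(t)$ for every integer $R$, a contradiction.

*Step 3: convergence.* Along trading dates, (9) and Step 2 give $x_{t-1}s_{t-1}^2=J_t-J_{t-1}=o(t)$. By (1), $s_t^2=o(t)$ along these dates, and so $J_{t+1}\le(j^\circ+o(1))t$. Hence $J_t/t\to j^\circ$. By (7), $N_t/I_t\to\theta^\circ$, and the posterior concentrates there.

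By (2), for each $M$ the agent eventually stays out at all states with $|s|\le M$. By Step 1, trading dates then have frequency zero. At all other dates $s_{t+1}=\xi_t$, so $m_t\to m^\circ$.

*Step 4: there is no equilibrium.* Suppose that $m$ is one. If its belief has mean at least $\theta^\circ$, the agent never trades. Then $m=m^\circ$, which is not an equilibrium.

Otherwise, for some $R$, she trades whenever $|s|>R$, and (8) gives $E_m\Delta>0$. Let $F_n=\min\{F,n\}$. Stationarity gives $E[F_n(s')-F_n(s)]=0$, and we have $F_n(s')-F_n(s)\ge-|\xi|$. Fatou's lemma then yields $E_m\Delta\le0$, a contradiction. ∎

### A.2 Proof of Theorem 2

The proof uses four claims. Claim A estimates the posterior, and Claim B shows that experimentation has a vanishing proportional effect on the saving rate. Claim C reduces the learning process to a perturbed differential equation, which Claim D analyzes.

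**Notation.** Write $w_t=\ln y_t$, $u_t=\ln x_t$ and $\ell_t=\ln a_t$. The choices $a_t=0$ and $a_t=1$ give utility $-\infty$, so we take $a_t\in(0,1)$.

The prior on $\alpha$ acts like $n_0$ observations at $(u,w')=(0,\alpha_0)$. Let

$$n_t=n_0+t,\qquad \bar u_t=\frac1{n_t}\sum_{\tau<t}u_\tau,\qquad \bar w_t=\frac1{n_t}\Big(n_0\alpha_0+\sum_{\tau<t}w_{\tau+1}\Big),$$

and set $e_t=u_t-\bar u_t$ and $f_t=w_{t+1}-\bar w_t$. Starting from $I_0=N_0=0$, define

$$I_{t+1}=I_t+\frac{n_t}{n_t+1}e_t^2,\qquad N_{t+1}=N_t+\frac{n_t}{n_t+1}e_tf_t.\tag{10}$$

Completing the square shows that the posterior density of $\beta$ is proportional to

$$p(\beta)\exp(N\beta-I\beta^2/2),\qquad\beta\in[0,1],\tag{11}$$

with $(N,I)=(N_t,I_t)$. Given $\beta$, the intercept is normal with mean $\bar w_t-\beta\bar u_t$ and variance $1/n_t$.

Under (11), let $\bar c=E\,c(\beta)$ and $\Lambda(N,I)=\ln\bar c$. Let $\tilde\beta$ maximize the exponent in (11) on $[0,1]$, and let

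$$\varsigma=\big(1+|N-I\tilde\beta|+\sqrt I\big)^{-1}.$$

Along a history, $c_t$ denotes $\bar c$ at $(N_t,I_t)$, and we set $\lambda_t=\ln c_t$ and $b_t=c^{-1}(c_t)$.

**Claim A.** *The following hold uniformly over $N\in\mathbb R$ and $I\ge0$.*

*(i) $E|\beta-\tilde\beta|^4\le C\varsigma^4$ and $\bar c\asymp\tilde\beta+\varsigma$. Consequently,*

$$E\,c(\beta)^4\le C\bar c^4,\qquad \bar c\ge \frac1{C(1+|N|+I)},\qquad c^{-1}(\bar c)=\tilde\beta+O(\varsigma).$$

*(ii) $0<\Lambda_N\le C\varsigma$ and $\Lambda_I=-(\tilde\beta+O(\varsigma))\Lambda_N$. If $I\ge1$ and $N\le I$, then $\Lambda_N\asymp1/(|N|+\sqrt I)$.*

*(iii) If $N\to-\infty$ and $I/N^2\to0$, then $|N|\Lambda_N\to1$.*

*Proof of Claim A.* The exponent in (11) falls short of its maximum by

$$|N-I\tilde\beta|\,|\beta-\tilde\beta|+I(\beta-\tilde\beta)^2/2.$$

With $x=(\beta-\tilde\beta)/\varsigma$, this lies between $|x|-3/2$ and $|x|+x^2/2$. The range of $x$ contains $[0,1/2]$ if $\tilde\beta\le1/2$, and $[-1/2,0]$ otherwise. So the density of $x$ is at most $Ce^{-|x|}$ everywhere and at least $1/C$ on that interval.

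This gives the moment bound, $\mathrm{Var}(\beta)\asymp\varsigma^2$ and $E\beta\asymp\tilde\beta+\varsigma$. Since $c(0)=0$ and $c'\asymp1$ on $[0,1]$, part (i) follows, and $\mathrm{Cov}(c(\beta),\beta)\asymp\varsigma^2$.

Differentiation gives

$$\Lambda_N=\frac{\mathrm{Cov}(c(\beta),\beta)}{\bar c}\asymp\frac{\varsigma^2}{\tilde\beta+\varsigma},\qquad \Lambda_I=-\frac{\mathrm{Cov}(c(\beta),\beta^2)}{2\bar c}.$$

By the Cauchy–Schwarz inequality, $\mathrm{Cov}(c(\beta),\beta^2)=2\tilde\beta\,\mathrm{Cov}(c(\beta),\beta)+O(\varsigma^3)$. The last statement of (ii) follows by substituting $\tilde\beta=0$ for $N\le0$ and $\tilde\beta=N/I$ for $0<N\le I$.

In (iii), dominated convergence shows that $|N|\beta$ converges, with all moments, to a unit exponential variable. Its variance equals its mean, and $c(\beta)=c'(0)\beta+O(\beta^2)$. ∎

Define

$$\eta_t=\ell_t-\ln A_{z_t}(b_t),\qquad K_t=1+|w_t|+|\bar u_t|+|\bar w_t|+|\lambda_t|.$$

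**Claim B.** *An optimal policy exists. Under any optimal policy, $|\eta_t|\le C$ after every history, for a deterministic $C$. Moreover, $\eta_t\to0$ along any sequence of histories on which $K_t^2/\sqrt{I_t}\to0$. If the policy randomizes, these statements hold for almost every realized action.*

*Proof of Claim B.* Let $\hat E$ denote subjective expectation. In the agent's model,

$$w_t=w_t^0+\sum_{j<t}\beta^{t-j}\ell_j,$$

where $w^0_t$ does not depend on her policy and $\hat E\sum_t\delta^t|w_t^0|<\infty$. The terms $\ell_j$ and $\ln(1-a_j)$ are negative, and $z_t$ is independent of $(\beta,\ell_j)$ for $j<t$. By Tonelli's theorem, her objective equals a constant plus

$$\hat E\sum_t\delta^t\,r(a_t,z_t,c_t),\qquad r(a,z,c)=z\ln(1-a)+c\ln a.$$

The same holds after every history.

This is a discounted problem with state $(w,z,n,\bar u,\bar w,I,N)$ and weakly continuous transitions. The cost $-r$ is nonnegative and continuous, and its sublevel sets over any compact set of states are compact. Under these conditions there is a stationary policy that is optimal from every state (Feinberg, Kasyanov and Zadoianchuk, 2012).

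The function $r(\cdot,z,c)$ is maximized at $a^*=c/(z+c)$. The inequality $-\ln x\ge1-x$ gives

$$r(a^*,z,c)-r(a^*e^\eta,z,c)\ge c\,(e^\eta-1-\eta).$$

Let $G(c)=E_z\max_a r(a,z,c)$. Then $G''(c)=E_z[1/c-1/(z+c)]\le1/c$, so

$$G(c')-G(c)-G'(c)(c'-c)\le c'\ln(c'/c)-c'+c\le(c'-c)^2/c.$$

Subjectively, $(c_{t+j})_j$ is a martingale, and $r$ is linear in $c$. By using the rule $a=c_t/(z+c_t)$ forever, the agent therefore obtains

$$\max_a r(a,z_t,c_t)+\sum_{j\ge1}\delta^jG(c_t).$$

Her optimal action yields at most $r(a_t,z_t,c_t)+\sum_{j\ge1}\delta^j\hat E\,G(c_{t+j})$, where we condition on the history and on $a_t$. Combining these bounds,

$$e^{\eta_t}-1-\eta_t\le\sum_{j\ge1}\delta^j\,\hat E\,(c_{t+j}/c_t-1)^2.\tag{12}$$

By Jensen's inequality and Claim A(i), $\hat E(c_{t+j}/c_t)^4\le C$. So $|\eta_t|\le C$, and thus $|\ell_t-\lambda_t|\le C$ after every history.

Now suppose $K_t^2/\sqrt{I_t}\to0$. We have $e_t=O(K_t)$. Subjectively and given $\beta$, $f_t$ is normal with mean $\beta e_t$ and variance $1+1/n_t$, so $f_t=O_p(K_t)$. By (10) and Claim A(ii),

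$$\lambda_{t+1}-\lambda_t=O_p(K_t^2/\sqrt{I_t}).$$

Also $K_{t+1}=O_p(K_t)$ and $I_{t+1}\ge I_t$. By induction, $c_{t+j}/c_t\to1$ in subjective probability for each fixed $j$. The fourth-moment bound gives convergence in $L^2$, so the right side of (12) vanishes by dominated convergence. ∎

**Auxiliary processes.** To prove the statements about probabilities, we allow a slightly larger class of true processes. Let $\zeta_t=\mathbf 1\{z_t=H\}-q$ and $\alpha_1=\alpha^*+\gamma^*\bar z$, and suppose that

$$w_{t+1}=\alpha_1+\beta^*u_t+\varepsilon_t,\qquad\varepsilon_t=g(b_t)\zeta_t+\nu(b_t)\xi_t,\tag{13}$$

where $g(\cdot)$ and $\nu(\cdot)$ are positive Lipschitz functions on $[0,1]$. The agent's policy is unchanged. The actual model has $g(\cdot)\equiv g$ and $\nu\equiv1$.

Define $B$, $V$ and $\Psi=B-(\beta^*-b)V$ as before, replacing $g$ by $g(b)$ and the $1$ in the numerator of (3) by $\nu(b)^2$. Let

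$$h(b)=\frac{\alpha_1+E_z\ln A_z(b)}{1-\beta^*},$$

the stationary mean of log investment under the belief $b$. As a function of $\lambda=\ln c(b)$, it satisfies

$$\frac{dh}{d\lambda}=\frac{E_z[z/(z+c(b))]}{1-\beta^*}\asymp1,\qquad h=\frac{\lambda}{1-\beta^*}+O(1).\tag{14}$$

The functions $D$, $g$ and $\nu$ are also Lipschitz in $\lambda$.

Finally, let $t_k=\lceil k^{4/3}\rceil$, and interpolate $N$, $I$ and $\bar u$ linearly between these dates. Define $\lambda(t)$, $b(t)$ and $h(t)=h(b(t))$ from the interpolated $(N,I)$. Set

$$\bar h(t)=\frac1t\int_1^th(\tau)\,d\tau,\qquad d=\bar h-h.$$

A prime denotes the derivative in $t$, and a dot denotes the derivative in $\ln t$. At the dates $t_k$, all statements apply to both one-sided derivatives.

**Claim C.** *Under (13), almost surely, $\lambda(t)-\lambda_t\to0$ and*

$$I'=d^2+V(b)+o(1+d^2),\qquad N'=\beta^*(d^2+V(b))-B(b)+o(1+d^2),\tag{15}$$

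$$\dot{\bar h}=-d,\qquad \dot h=\Gamma\,\big[(\beta^*-b)d^2-\Psi(b)+o(1+d^2)\big],\tag{16}$$

*where $\Gamma=t\,\Lambda_N\,dh/d\lambda\asymp t/(|N|+\sqrt I)$.*

*Proof of Claim C. Step 1: $K_t=O(\ln t)$.* Let $U_t=1+\max_{\tau\le t}(|u_\tau|+|w_{\tau+1}|)$. For $\tau\le t$ we have $|N_\tau|+I_\tau\le CtU_t^2$. Claims A(i) and B then give $|\ell_\tau|+|\lambda_\tau|\le C(\ln t+\ln U_t)$. By (13),

$$u_\tau=\ell_\tau+\alpha_1+\beta^*u_{\tau-1}+\varepsilon_{\tau-1}.\tag{17}$$

Since $\beta^*<1$ and $\varepsilon_t=O(\sqrt{\ln t})$, it follows that $U_t\le C(\ln t+\ln U_t)$. Hence $U_t$ and $K_t$ are $O(\ln t)$.

*Step 2: $\liminf I_t/t>0$.* The martingale strong law gives $\bar w_t-\alpha_1-\beta^*\bar u_t\to0$. Therefore

$$f_t=\beta^*e_t+\varepsilon_t+o(1).\tag{18}$$

Fix $\epsilon\in(0,1)$, and suppose that $|e_{t-1}|,|e_t|,|e_{t+1}|\le\epsilon$ at a late date. Then $|u_t-u_{t-1}|$ and $|u_{t+1}-u_t|$ are at most $2$. By (10), (18) and Claims A(ii) and B,

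$$|\ell_{t+1}-\ell_t|\le C+C\epsilon|\varepsilon_t|,$$

where $C$ is deterministic and does not depend on $\epsilon$. Choose $\epsilon\le1/(2C)$. Differencing (17) then gives $|\xi_t|\le C'(1+|\xi_{t-1}|)$ for a deterministic $C'$.

By the ergodic theorem, this last inequality fails at a positive fraction of dates. So $|e_t|>\epsilon$ on a set of dates of positive lower density, which proves the step.

Steps 1 and 2, with Claims A and B, give

$$\varsigma_t=O(t^{-1/2}),\qquad \lambda_{t+1}-\lambda_t=O(t^{-1/2}\ln^2t),\qquad\eta_t\to0.\tag{19}$$

*Step 3: separating the trend.* Extend the shocks independently to negative dates, and let

$$P_t=\sum_{j\ge0}\beta^{*j}\zeta_{t-j},\qquad R_t=\sum_{j\ge0}\beta^{*j}\xi_{t-j},$$

$$Y_t(b)=-D(b)\zeta_t+(g(b)-\beta^*D(b))P_{t-1}+\nu(b)R_{t-1}.$$

For fixed $b$, $Y_t(b)$ has mean zero and variance $V(b)$, and its covariance with $g(b)\zeta_t+\nu(b)\xi_t$ is $-B(b)$. It satisfies

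$$Y_t(b)=\beta^*Y_{t-1}(b)-D(b)\zeta_t+g(b)\zeta_{t-1}+\nu(b)\xi_{t-1}.$$

We also have $\ell_t+\alpha_1=(1-\beta^*)h(b_t)-D(b_t)\zeta_t+\eta_t$. By (17), the difference $\chi_t=u_t-h(b_t)-Y_t(b_t)$ therefore satisfies

$$\chi_t=\beta^*\chi_{t-1}+\eta_t+O(|\lambda_t-\lambda_{t-1}|\ln t).$$

By (19),

$$u_t=h(b_t)+Y_t(b_t)+o(1).\tag{20}$$

*Step 4: averaging.* The block $[t_k,t_{k+1})$ has length $L_k\asymp k^{1/3}\asymp t_k^{1/4}$. Let $Z_t$ be a coordinate of $(\zeta_t,\xi_t,P_{t-1},R_{t-1})$ or a product of two coordinates. With $\mathcal F_t$ generated by the shocks up to $t$,

$$Z_t-EZ_t=\sum_{j\ge0}\big(E[Z_t\mid\mathcal F_{t-j}]-E[Z_t\mid\mathcal F_{t-j-1}]\big).$$

The $j$th term is a martingale difference in $t$ with $L^8$ norm $O(\beta^{*j})$. By Burkholder's inequality, the block average of $Z_t-EZ_t$ has eighth moment $O(L_k^{-4})=O(k^{-4/3})$. By Borel–Cantelli, these averages converge to zero almost surely.

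Within a block, $\lambda_t$ and its interpolated version stay within $O(t^{-1/4}\ln^2t)$ of $\lambda_{t_k}$, and $\bar u_t$ varies by $o(1)$. Write $b=b_{t_k}$ and $d_k=\bar u_{t_k}-h(b)$. By (18) and (20), uniformly over the block,

$$e_t=-d_k+Y_t(b)+o(1),\qquad f_t=\beta^*e_t+g(b)\zeta_t+\nu(b)\xi_t+o(1).$$

Averaging (10) gives (15) with $d_k$ in place of $d$.

Averaging $\bar u_{t+1}-\bar u_t=e_t/(n_t+1)$ gives $t\bar u'=-d_k+o(1)$, that is, $(t\bar u)'=h+o(1)$. Hence $\bar u-\bar h\to0$ and $d=d_k+o(1)$, which proves (15).

The equation for $\bar h$ holds by definition. By Claim A and (19), $\lambda'=\Lambda_N\,[N'-(b+o(1))I']$, which gives the equation for $h$. Finally, (15) implies $\limsup N/I\le\beta^*<1$, so Claim A(ii) gives the order of $\Gamma$. ∎

**Claim D.** *Suppose that $\Psi(0)\neq0$ and that $\Psi$ vanishes on no interval. On any path satisfying Claim C, one of the following holds:*

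- *$d\to0$ and $b$ converges to a zero of $\Psi$ in $(0,\beta^*)$;*
- *$\Psi(0)>0$ and $\lambda/\ln t\to-\kappa$.*

*Proof of Claim D.* Note that $\dot d=-d-\dot h$.

*Case 1: $\bar h$ is unbounded below.* Then so is $h$. If $\Psi(0)<0$, (16) would give $\dot h>0$ at all late dates at which $b$ is small, and $h$ would be bounded below. Hence $\Psi(0)>0$.

Choose $b_0>0$ such that $\Psi>0$ on $[0,b_0]$. There are arbitrarily late dates with $\bar h<h(b_0)$ and $d>0$. After a sufficiently late one, $d$ stays positive. Indeed, at a first return to zero we would have $h=\bar h<h(b_0)$, and (16) would give $\dot d>0$. So $\bar h$ decreases to $-\infty$, $h<\bar h$, and $b\to0$.

Let $d^*=\sqrt{\Psi(0)/\beta^*}$. Then

$$\dot d=-d-\Gamma\,\big[\beta^*(d^2-d^{*2})+o(1+d^2)\big].\tag{21}$$

For every $\epsilon>0$, we have $\dot d\le-d^*$ at late dates with $d\ge d^*+\epsilon$. So $\limsup d\le d^*$. By (15),

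$$I=O(t),\qquad N'=\beta^*(d^2-d^{*2})+o(1).$$

Let $d_-=\liminf d\in[0,d^*]$. Suppose that $d_-<d^*$, and put $r_0=\beta^*(d^{*2}-d_-^2)$. Every limit point of $N/t$ lies in $[-r_0,0]$. Along a sequence with $N/t\to-r<0$, Claim A(iii) gives $t\Lambda_N\to1/r$. Along a sequence with $N/t\to0$, Claim A(ii) gives $t\Lambda_N\to\infty$. By (14),

$$\liminf\Gamma\ge\frac1{(1-\beta^*)r_0}.$$

So, at late dates with $d\le d_-+\epsilon$, (21) gives

$$\dot d\ge\frac1{1-\beta^*}-d_--O(\epsilon).$$

If $d_-<1/(1-\beta^*)$, this bound is positive for small $\epsilon$. Then $d$ would eventually stay at or above $d_-+\epsilon$, a contradiction. We conclude that

$$d_-\ge\min\{d^*,\,1/(1-\beta^*)\}=\kappa/(1-\beta^*).$$

Since $d$ is bounded, (14) gives $\lambda=(1-\beta^*)\bar h+O(1)$. Integrating $\dot{\bar h}=-d$,

$$-(1-\beta^*)d^*\le\liminf\frac{\lambda}{\ln t}\le\limsup\frac{\lambda}{\ln t}\le-\kappa.$$

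Because $|N|+I=O(t)$, Claim A(i) also gives $\lambda\ge-\ln t-C$. Thus $\lambda/\ln t\to-\kappa$.

*Case 2: $\bar h$ is bounded below.* Both $h$ and $\bar h$ are bounded above. When $h$ is very low, $b\le\beta^*/2$ and $d$ is large, so $\dot h>0$ at late dates. Hence $h$ and $d$ are bounded, and $b$ is bounded away from zero. By (15) and Claim A(i), $N\asymp I\asymp t$. So $\Gamma\asymp1$.

Suppose that $\bar h$ does not converge. Then $b_-=\liminf b$ is less than $b_+=\limsup b$. If $\Psi(b_1)<0$, then $b_1<\beta^*$, and (16) prevents $b$ from crossing $b_1$ downward at late dates. Therefore $\Psi\ge0$ on $[b_-,b_+]$, and

$$\dot d\ge-d-Cd^2-o(1).$$

For small $\epsilon>0$, the right side is positive at $d=-\epsilon$ at all late dates. Since $\bar h$ is not eventually monotone, $d\ge0$ at arbitrarily late dates. It follows that $\liminf d\ge0$.

Choose $b_1$ with $\Psi(b_1)>0$ and $\liminf\bar h<h(b_1)<\limsup\bar h$. The function $\bar h$ has arbitrarily late local minima below $h(b_1)$, and $h=\bar h$ at each of them. After such a date, $h$ must reach $h(b_1)$. When it first does, $\bar h\le h(b_1)$. So $d\le0$, and hence $d=o(1)$. But then (16) gives $\dot h<0$, which is impossible when $h$ arrives from below.

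Thus $\bar h$ converges. As a function of $\ln t$, $d$ is Lipschitz and has a convergent integral, so $d\to0$. Hence $b$ converges to a positive limit. This limit is a zero of $\Psi$, since otherwise $\dot h$ would eventually have a constant sign and be bounded away from zero. ∎

**Proof of Theorem 2.** In the actual model, $\Psi$ is analytic and positive at $\beta^*$, so Claim D applies.

*The two outcomes.* Suppose first that $b_t\to b>0$. By (19) and (20),

$$\ell_t=\ln A_{z_t}(b)+o(1),\qquad u_t=h(b)+Y_t(b)+o(1+|R_{t-1}|).$$

The ergodic theorem gives $m_t\to m^b$. Since $\varsigma_t\to0$ and $\bar u_t\to h(b)$, the posterior concentrates at $(\alpha_1+(\beta^*-b)h(b),\,b)$. These are the regression coefficients under $m^b$, so (E) holds.

Otherwise $\lambda_t/\ln t\to-\kappa$. We have

$$\ell_t=\lambda_t+O(1),\qquad u_t=\frac{\lambda_t}{1-\beta^*}+O(\sqrt{\ln t}),\qquad w_{t+1}=\beta^*u_t+O(\sqrt{\ln t}),$$

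so (C) holds. In particular, (C) is impossible if $\Psi(0)<0$, and it is almost sure if $\Psi$ has no zero.

*Transfer from auxiliary processes.* Suppose that an auxiliary process (13) agrees with the actual one whenever $b_t$ lies in an interval $\mathcal I$. Suppose also that, under the auxiliary process, $b_t$ almost surely stays in $\mathcal I$ from some date on and converges to a point of a set $\mathcal B$.

For some $T$, the event that $b_t\in\mathcal I$ for all $t\ge T$ and $\lim b_t\in\mathcal B$ has positive auxiliary probability. Given the history up to $T$, this event has the same probability under both processes. The two laws of that history are equivalent, because normal densities are positive. So the event has positive actual probability.

*Outcome (C) has positive probability if $\Psi(0)>0$.* Let

$$\Phi(b,g,\nu)=v\,(g-\beta^*D(b))(D(b)-\beta^*g)-\beta^*\nu^2.$$

As in (4), the auxiliary $\Psi$ is positive wherever $\Phi(b,g(b),\nu(b))>0$. Choose $b_0\in(0,1/3)$ with $\Phi(b,g,1)>0$ on $[0,3b_0]$. Choose $\nu_0\in(0,1)$ with $\Phi(b,D(b),\nu_0)>0$ on $[0,1]$. Define the auxiliary process as follows:

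- On $[0,b_0]$, keep the actual values $(g,1)$.
- On $[b_0,2b_0]$, lower $\nu$ linearly to $\nu_0$.
- On $[2b_0,3b_0]$, move $g(b)$ from $g$ to $D(b)$ through convex combinations with linear weights.
- On $[3b_0,1]$, use $(D(b),\nu_0)$.

Since $\Phi$ is decreasing in $\nu$ and concave in $g$, it is positive throughout. By Claim D, $b_t\to0$ almost surely under this process. The transfer argument applies with $\mathcal I=[0,b_0]$ and $\mathcal B=\{0\}$.

*Outcome (E) has positive probability if $\Psi$ is somewhere negative.* Choose $0<b_1<b_0<\beta^*$ with $\Psi<0$ on $[b_1,b_0]$. Raising $\nu$ lowers $\Psi(b)$ without bound when $b<\beta^*$. So, keeping $g$ fixed, we can choose a Lipschitz $\nu\ge1$ that equals one on $[b_0,1]$ and makes the auxiliary $\Psi$ negative on $[0,b_0]$. By Claim D, $b_t$ then converges almost surely to a limit above $b_0$. The transfer argument applies with $\mathcal I=\mathcal B=[b_0,1]$. ∎
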